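\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\usepackage{enumitem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\capa}{\operatorname{cap}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}\newtheorem{remark}{Remark}

\title{Least mean current and longest pause in the dynamical stabilization of a family of linear oscillators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Lazarus and Tr\'elat observed that an unstable linear oscillator can be stabilized by a control of arbitrarily small mean, switched off for arbitrarily long times. We determine how far this extends when one control $v\geq0$, periodic or not, has to stabilize $\ddot x+(\beta v(t)-\omega^2)x=0$ for all gains $\beta$ in a compact set $K\subset(0,+\infty)$. When impulses are allowed, we compute the infimum of the mean of $v$ in terms of the Green function of $K$, and the supremum of the length of its recurring pauses in terms of $\int_Kd\beta/\beta$. The mean can then be made arbitrarily small if and only if $K$ has zero logarithmic capacity, and the pauses arbitrarily long if and only if $K$ has zero Lebesgue measure. The capacity criterion persists under a constraint $v\leq M$ if $M\min K>4\omega^2$, or if $M\min K>\omega^2$ and $K$ is narrow enough.
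\end{abstract}

\section{The optimal control problem}\label{sec_OCP}

Let $\omega>0$, $M\in(0,+\infty]$ and $0<a<b$, and let $K\subset[a,b]$ be a nonempty compact set of \emph{gains}. We study the problem
\begin{subequations}\label{OCP}
\begin{align}
& \ddot x(t)+\big(\beta v(t)-\omega^2\big)x(t)=0, \label{dyn}\\
& 0\leq v(t)\leq M, \label{constraint}\\
& \textrm{for each $\beta\in K$, all solutions $(x,\dot x)$ of \eqref{dyn} are bounded on $[0,+\infty)$}, \label{stab}\\
& C_M(K)=\inf_v J(v),\qquad J(v)=\liminf_{T\to+\infty}\frac1T\int_0^Tv(t)\,dt . \label{cost}
\end{align}
\end{subequations}
The control $v$ does not depend on $\beta$ and need not be periodic. We say that it \emph{stabilizes} $K$ when \eqref{stab} holds; no uniformity in $\beta$ is required. For $M=+\infty$ we allow every locally finite measure $v\geq0$, and $\int_0^Tv$ means $v([0,T))$. At an impulse of mass $m$, $x$ is continuous and $\dot x$, taken left-continuous, jumps by $-\beta mx$. The \emph{pause} $\tau(v)$ is the supremum of all $\tau\geq0$ such that $v$ vanishes on arbitrarily late open intervals of length $\tau$.

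The problem solved by Lazarus and Tr\'elat in \cite{LT1} concerns the single gain $\beta=1$, with $u=v-\omega^2$, $u_{\min}=-\omega^2$ and $u_{\max}=M-\omega^2>0$. They prove that the cheapest control producing a nontrivial $T$-periodic solution is one square pulse, whose duration increases to $D(1)$ as $T\to+\infty$, where
$$
D(\beta)=\frac{2}{\sqrt{\beta M-\omega^2}}\arctan\frac{\omega}{\sqrt{\beta M-\omega^2}} .
$$
This control lies on the boundary of a stability tongue. They conclude that one oscillator can be stabilized at an arbitrarily small mean cost and with arbitrarily long pauses (see also \cite{LT2}). We ask for which sets $K$ these two conclusions survive.

Let $\capa K$ be the logarithmic capacity of $K$. If $\capa K>0$, let $\mu_K$ be the equilibrium measure of $K$, let $g_K(z)=\int\ln|z-s|\,d\mu_K(s)-\ln\capa K$ be its Green function, and set
$$
\kappa(K)=-\frac{g_K'(0)}{g_K(0)}=\frac{\int s^{-1}\,d\mu_K(s)}{\int\ln s\,d\mu_K(s)-\ln\capa K}\ \geq\ \frac{1}{b\ln(b/\capa K)}>0 .
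$$
If $\capa K=0$, set $\kappa(K)=0$. Finally, set $\Lambda(K)=\int_K\frac{d\beta}{\beta}$.

\begin{theorem}\label{thm_cost}
The following statements hold.
\begin{enumerate}[label=(\roman*)]
\item $C_\infty(K)=2\omega^2\kappa(K)$.
\item Assume that $M<+\infty$ satisfies one of the two conditions
\begin{subequations}\label{M12}
\begin{align}
& aM>4\omega^2, \label{M1}\\
& aM>\omega^2\quad\textrm{and}\quad D(a)<\frac{\pi}{\sqrt{bM-\omega^2}} . \label{M2}
\end{align}
\end{subequations}
Then $C_M(K)=0$ if and only if $\capa K=0$.
\item There exists $M_0>0$, depending only on $a$, $b$ and $\omega$, such that
$$
2\omega^2\kappa(K)\leq C_M(K)\leq\Big(1+\frac{M_0}{M}\Big)2\omega^2\kappa(K)\qquad\forall M\geq M_0 .
$$
\end{enumerate}
They remain true if the infimum in \eqref{cost} is restricted to periodic controls.
\end{theorem}

\begin{theorem}\label{thm_pause}
Let $M=+\infty$. The supremum $\tau^*(K)$ of $\tau(v)$ over all controls stabilizing $K$ is infinite if $\Lambda(K)=0$, and is otherwise given by
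\begin{equation}\label{collar}
\sinh\big(\omega\tau^*(K)\big)\,\sinh\frac{\Lambda(K)}{2}=1 .
\end{equation}
There is a sequence of periodic trains of impulses $v_k$ stabilizing $K$ such that, simultaneously, $J(v_k)\to C_\infty(K)$ and $\tau(v_k)\to\tau^*(K)$.
\end{theorem}

\begin{remark}\label{rem_sets}
The two conclusions of \cite{LT1} thus break down at different thresholds.
\begin{itemize}
\item Countable compact sets and sufficiently thin Cantor sets have zero capacity. For them both conclusions hold when $M=+\infty$.
\item A middle-thirds Cantor set has zero measure and positive capacity. It allows arbitrarily long pauses, but its mean cost is bounded away from zero.
\item For a set of positive measure, both conclusions fail.
\end{itemize}
The bounds $J(v)\geq2\omega^2\kappa(K)$ and $\tau(v)\leq\tau^*(K)$ hold a fortiori for every finite $M$. Condition \eqref{M2} says that the limiting pulse of \cite{LT1} for the gain $a$ is shorter than half an oscillation for the gain $b$ at full current. For any $u_{\min}<0<u_{\max}$, it holds when $[a,b]$ is a small enough neighborhood of $1$.
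\end{remark}

\begin{remark}\label{rem_lit}
Equation \eqref{dyn}, with spectral parameter $\beta$, is the spectral problem of the Camassa--Holm equation. Its lowest periodic eigenvalue is minimized at given mass in \cite{CMZ}, and its inverse problem for periodic impulses is solved by Eckhardt and Kostenko in \cite{EK}. Capacity is a classical tool for estimating the growth of eigensolutions of Jacobi and Schr\"odinger operators (see \cite{EL,Simon07}). The upper bound in Theorem \ref{thm_pause} is an analogue of known bounds on the measure of the absolutely continuous spectrum of a Jacobi matrix in terms of its off-diagonal entries (see \cite{Ku,PR}). We have not found Theorems \ref{thm_cost} and \ref{thm_pause} in the literature. The two ingredients specific to this paper are a dual measure that gives the exact constant for every $K$ (Section \ref{sec_dual}) and an exact construction of bounded controls with prescribed stability bands (Section \ref{sec_bounded}). Other borrowed ideas are credited where they are used.
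\end{remark}

\section{Proof of Theorems \ref{thm_cost} and \ref{thm_pause}}

\subsection{Preliminaries}

\paragraph{Classical facts.} We use the following results. Intervals are always nondegenerate.

\begin{enumerate}[label=$\bf (F_{\arabic*})$]
\item\label{F1} (See \cite{Ransford}.) Let $K\subset\R$ be compact. If $\capa K>0$, then $g_K>0$ outside $K$, and $g_K\geq g_{K'}$ when $K\subset K'$. If $K$ is a finite union of intervals, then $g_K=0$ on $K$. If $\capa K=0$, then $K$ has zero Lebesgue measure and its Lipschitz images have zero capacity. If compact sets $K_k\supset K$ converge to $K$ in Hausdorff distance, then $\capa K_k\to\capa K$, and $\mu_{K_k}\to\mu_K$ weakly if $\capa K>0$. For $K\subset(0,+\infty)$ it follows that $\kappa(K_k)\to\kappa(K)$, whether or not $\capa K=0$.

\item\label{F2} (See \cite{Totik} and \cite[Chapter 5]{Simon11}.) Call $E\subset\R$ a \emph{band set} if $E=\{z\in\C\mid P(z)\in[-1,1]\}$ for a real polynomial $P$ of degree $n\geq1$. Then $E$ is the union of $n$ intervals $[\lambda_j^-,\lambda_j^+]$, with $\lambda_j^+\leq\lambda_{j+1}^-$, each mapped monotonically onto $[-1,1]$ by $P$, and $|P|=\cosh(ng_E)$ on $\R\setminus E$. Every neighborhood of a compact set $K\subset\R$ contains a band set whose interior contains $K$.

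\item\label{F3} (See \cite[Chapter 5]{Simon11} and \cite{Teschl}.) Every band set $E$ is the spectrum of a Jacobi operator
$$
(\mathcal Jy)_j=A_jy_{j+1}+B_jy_j+A_{j-1}y_{j-1},\qquad j\in\Z,
$$
with $A_j>0$ and $B_j\in\R$ of some period $n$. If $\lambda$ is interior to $E$, all solutions of $\mathcal Jy=\lambda y$ are bounded. If $\lambda>\max E$, there are two positive Floquet solutions, with multipliers $e^{\pm ng_E(\lambda)}$. If $\lambda<\min E$, there is a Floquet solution with $(-1)^jy_j>0$ for all $j$.

\item\label{F4} (Stieltjes and Krein, see \cite[Supplement II]{GK}.) Let $l>0$ and $0<\lambda_1<\dots<\lambda_{2N}$. There is a measure $m$ made of $N$ positive point masses in $(0,l)$ such that the eigenvalues of $-\phi''=\lambda m\phi$, $\phi(l)=0$, are $\lambda_1,\lambda_3,\dots,\lambda_{2N-1}$ under the condition $\phi'(0)=0$, and $\lambda_2,\lambda_4,\dots,\lambda_{2N}$ under the condition $\phi(0)=0$.
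\end{enumerate}

\paragraph{Reading the cost at $\beta=0$.} Let $\Phi(t,\beta)$ be the matrix sending $(x(0),\dot x(0))$ to $(x(t),\dot x(t))$ along \eqref{dyn}. It has determinant $1$ and is entire in $\beta$. The next two lemmas are forms of a standard trace formula (compare \cite[Section 4]{EK}).

\begin{lemma}\label{lem_product}
Let $x(t,\beta)$ be the solution of \eqref{dyn} with $x(0)=1$ and $\dot x(0)=\omega$. For every $T>0$ there are at most countably many numbers $s_j>0$ such that
$$
x(T,\beta)=e^{\omega T}\prod_j\Big(1-\frac{\beta}{s_j}\Big),\qquad\sum_j\frac1{s_j}\leq\frac{v([0,T))}{2\omega}.
$$
\end{lemma}

\begin{proof}
Set $V=v([0,T))$. We iterate the equation
$$
x(t)=e^{\omega t}-\beta\int_{[0,t)}\frac{\sinh\omega(t-t')}{\omega}\,x(t')\,dv(t') .
$$
We have $\sinh(\omega d)\leq\omega de^{\omega d}$ for $d\geq0$, and a product of $k$ lengths of sum at most $T$ is at most $(T/k)^k$. Hence the coefficient of $\beta^k$ in $x(T,\beta)$ has modulus at most $e^{\omega T}(TV)^k/(k!)^2$. So $x(T,\cdot)$ has order at most $1/2$, and Hadamard's theorem gives the product over its zeros. At a zero $s$, integration by parts yields
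$$
s\int_{[0,T)}|x|^2\,dv=\omega+\int_0^T\big(|\dot x|^2+\omega^2|x|^2\big)\,dt ,
$$
so that $s>0$. The coefficient of $\beta$ gives $\sum_js_j^{-1}=\frac1{2\omega}\int_{[0,T)}(1-e^{-2\omega(T-t)})\,dv(t)$.
\end{proof}

\begin{lemma}\label{lem_trace}
Let $v$ be $T$-periodic and let $\Delta(\beta)=\frac12\operatorname{tr}\Phi(T,\beta)$. Write $\Delta=\cosh\Gamma$, with $\Gamma>0$, near $\beta=0$. Then $\Gamma(0)=\omega T$ and $J(v)=-2\omega^2\,\Gamma'(0)/\Gamma(0)$.
\end{lemma}

\begin{proof}
We have $\Delta(0)=\cosh\omega T$. Variation of constants and cyclicity of the trace give
$$
2\Delta'(0)=v([0,T))\operatorname{tr}\Big(\Phi(T,0)\begin{pmatrix}0&0\\-1&0\end{pmatrix}\Big)=-v([0,T))\frac{\sinh\omega T}{\omega}.
$$
Hence $\Gamma'(0)=-v([0,T))/(2\omega)$.
\end{proof}

\subsection{A dual measure}\label{sec_dual}

By Lemma \ref{lem_product}, a zero placed at $s$ costs at least $2\omega/s$ and multiplies $x(T,\beta)$ by $1-\beta/s$. We look for a way of averaging over $K$ for which no zero is worth more than it costs.

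\begin{lemma}\label{lem_dual}
There is a nonnegative measure $\sigma$ on $K$, of total mass $\kappa(K)$, such that
\begin{equation}\label{dual}
\frac1s+\int_K\ln\Big|1-\frac{\beta}{s}\Big|\,d\sigma(\beta)\geq0\qquad\forall s>0 .
\end{equation}
\end{lemma}

\begin{proof}
Assume first that $K$ is the union of $N$ disjoint intervals. Write
$$
K^*=\{1/\beta\mid\beta\in K\}=\bigcup_{j=1}^N[w_j^-,w_j^+],\qquad 0=w_0^+<w_1^-<w_1^+<\dots<w_N^+ .
$$
Set $I_j=(w_{j-1}^+,w_j^-)$ for $1\leq j\leq N$, and $R(w)=\prod_{j=1}^N(w-w_j^-)(w-w_j^+)$. There is a real monic polynomial $Q$ of degree $N$ such that
\begin{equation}\label{periods}
\int_{I_j}\frac{Q(w)}{\sqrt{|R(w)|}}\,dw=0,\qquad j=1,\dots,N .
\end{equation}
Indeed, a real polynomial satisfying \eqref{periods} has a zero in each $I_j$. If its degree is less than $N$ it is therefore zero, so the linear system for the $N$ lower coefficients of $Q$ is invertible. Let $z_j\in I_j$ be the zeros of $Q$, and define on $\C\setminus K^*$
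$$
F(w)=\prod_{j=1}^N\frac{w-z_j}{\sqrt{(w-w_j^-)(w-w_j^+)}},
$$
where the $j$th square root is holomorphic outside $[w_j^-,w_j^+]$ and equivalent to $w$ at infinity. On the upper side of $(w_j^-,w_j^+)$, the $j$th factor belongs to $-i(0,+\infty)$ and the others are positive. Since $F(\infty)=1$, Cauchy's formula gives
$$
F(w)=1+\int_{K^*}\frac{d\sigma^*(w')}{w-w'},\qquad d\sigma^*(w')=\frac1\pi|F(w'+i0)|\,dw' .
$$
Consider, for $w\geq0$,
$$
H(w)=w+\int_{K^*}\ln\Big|1-\frac{w}{w'}\Big|\,d\sigma^*(w')=\int_0^w\Re F(w'+i0)\,dw' .
$$
Since $\Re F=0$ on $K^*$, \eqref{periods} shows that $H=0$ on $\{0\}\cup K^*$. Outside $K^*$ we have $H''=F'<0$, so $H\geq0$ on each $I_j$. On $(w_N^+,+\infty)$ we have $H'=F>0$. Hence $H\geq0$ on $[0,+\infty)$.

Let $\sigma$ be the image of $\sigma^*$ under $w\mapsto1/w$. The left-hand side of \eqref{dual} is $H(1/s)$, so \eqref{dual} holds, with equality for $s\in K$. Since $g_K=0$ on $K$, we have
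\begin{equation}\label{greenid}
\int_K\ln\Big|1-\frac\beta s\Big|\,d\mu_K(s)=-g_K(0)\qquad\forall\beta\in K .
\end{equation}
Integrating the equality in \eqref{dual} against $\mu_K$, we get $\sigma(K)g_K(0)=\int s^{-1}d\mu_K$, that is, $\sigma(K)=\kappa(K)$.

For a general $K$, apply this to the closed $\frac1k$-neighborhoods of $K$, with $k$ large. By \ref{F1}, a subsequence of the resulting measures converges weakly to a measure on $K$ of mass $\kappa(K)$. The inequality \eqref{dual} passes to the limit because $\beta\mapsto\ln|1-\beta/s|$ is upper semicontinuous.
\end{proof}

\subsection{Lower bound on the cost}

\begin{proposition}\label{prop_lower}
Let $0\leq\gamma<\omega$. Assume that the solution of Lemma \ref{lem_product} satisfies $\limsup_{T\to+\infty}\frac1T\ln|x(T,\beta)|\leq\gamma$ for every $\beta\in K$. Then $J(v)\geq2\omega(\omega-\gamma)\kappa(K)$.
\end{proposition}

\begin{proof}
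Lemmas \ref{lem_product} and \ref{lem_dual} give, for every $T>0$,
\begin{equation}\label{finiteT}
\int_K\ln|x(T,\beta)|\,d\sigma(\beta)\geq\omega T\kappa(K)-\sum_j\frac1{s_j}\geq\omega T\kappa(K)-\frac{v([0,T))}{2\omega}.
\end{equation}
The sum and the integral can be exchanged because $\ln|1-\beta/s_j|\leq b/s_j$ on $K$.

We may assume that $J(v)<+\infty$. Take $T_k\to+\infty$ with $v([0,T_k))/T_k\to J(v)$. By Lemma \ref{lem_product}, the functions $\max\big(\gamma,T_k^{-1}\ln|x(T_k,\cdot)|\big)$ are uniformly bounded on $K$. They converge pointwise to $\gamma$. Dividing \eqref{finiteT} by $T_k$, we obtain by dominated convergence that $\gamma\kappa(K)\geq\omega\kappa(K)-J(v)/(2\omega)$.
\end{proof}

\subsection{Upper bound on the pause}

\begin{proposition}\label{prop_pause}
If $v$ stabilizes $K$ and $0<\tau<\tau(v)$, then $\Lambda(K)\leq2\ln\coth\frac{\omega\tau}{2}$. Equivalently, $\sinh(\omega\tau)\sinh\frac{\Lambda(K)}2\leq1$.
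\end{proposition}

Step 3 below adapts to \eqref{dyn} the argument of Breimesser and Pearson \cite{BP}, in the form used by Remling \cite{Remling} to show that right limits are reflectionless.

\begin{proof}
Let $\C^\pm$ be the open upper and lower half-planes. We will use the following fact twice.
\begin{itemize}
\item[$(*)$] Assume that uniformly bounded harmonic functions on $\C^+$ converge pointwise, and that their boundary values belong to a fixed closed convex set almost everywhere on a measurable set $A\subset\R$. Then the same is true of the boundary values of the limit.
\end{itemize}
This holds because the boundary values converge weakly-$*$ in $L^\infty(\R)$, the Poisson kernels spanning a dense subspace of $L^1(\R)$.

\medskip
\noindent{\it Step 1.} Let $\mathcal S$ be the convex set of holomorphic functions $f$ on $\C\setminus[0,+\infty)$ such that
$$
\Im f\leq0\ \textrm{ on }\C^+,\qquad\omega\leq f\leq\omega\coth\frac{\omega\tau}2\ \textrm{ on }(-\infty,0).
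$$
These functions omit $(-\infty,0]$, so $\mathcal S$ is compact by Montel's theorem. For $f\in\mathcal S$, set $\theta_f(s)=-\frac1\pi\arg f(s+i0)\in[0,1]$. The Herglotz representation of $-\ln f$ gives
$$
\ln\frac{f(-r)}{f(-r')}=\int_0^{+\infty}\Big(\frac1{s+r'}-\frac1{s+r}\Big)\theta_f(s)\,ds,\qquad0<r'<r .
$$
Letting $r'\to0$ and $r\to+\infty$, we get $\int_0^{+\infty}\theta_f(s)\frac{ds}{s}\leq\ln\coth\frac{\omega\tau}2$. It therefore suffices to find $f\in\mathcal S$ with $\theta_f=\frac12$ almost everywhere on $K$.

\medskip
\noindent{\it Step 2.} Let $t_0<t_1<\cdots$ be the midpoints of disjoint open intervals of length $\tau$ on which $v$ vanishes. Set $f_0(z)=\omega\sqrt{1-2z/a}$. Let $x$ solve \eqref{dyn} with the complex gain $z$ and with $x(t_0)=1$, $\dot x(t_0)=f_0(z)$. We claim that
$$
m_n^-(z)=\dot x(t_n)/x(t_n)
$$
belongs to $\mathcal S$ for $n\geq1$. If $z\in\C^+$, then $d\Im(\dot x\bar x)=-\Im z\,|x|^2dv\leq0$. So $\Im(\dot x\bar x)$ stays negative after $t_0$, $x$ does not vanish, and $\Im m_n^-<0$. The case $z\in\C^-$ follows by conjugation. If $z<0$, then $d\big(e^{\omega t}(\dot x-\omega x)\big)=-ze^{\omega t}x\,dv$, so the inequalities $\dot x\geq\omega x>0$ persist after $t_0$. Moreover,
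$$
0<x\Big(t_n-\frac\tau2\Big)=x(t_n)\cosh\frac{\omega\tau}2-\frac{\dot x(t_n)}{\omega}\sinh\frac{\omega\tau}2 .
$$
This proves the claim.

Reversing time, let $y$ be the solution with $y(t_N)=1$ and $\dot y(t_N)=-f_0(z)$. Then $m_{n,N}^+=-\dot y(t_n)/y(t_n)$ belongs to $\mathcal S$ for $0\leq n<N$. By a diagonal extraction in $N$, we obtain limits $m_n^+\in\mathcal S$ for all $n\geq0$. The M\"obius map $\mathcal M_n(z)$ that carries $\dot x/x$ from time $t_0$ to time $t_n$ sends $-m_0^+(z)$ to $-m_n^+(z)$.

For $B>0$, let $K_B$ be the closed set of all $\beta\in K$ with $\sup_t\Vert\Phi(t,\beta)\Vert\leq B$. The values $f_0(\beta+i0)$, $\beta\in[a,b]$, form a compact subset of $\C^-$. Hence the values $m_{0,N}^+(\beta+i0)$, $\beta\in K_B$, lie in a compact subset of $\C^-$ independent of $N$. Apply $(*)$ to the functions $(m_{0,N}^++i)/(m_{0,N}^+-i)$ and to a disk centered at $0$ of radius less than $1$. Since $K=\bigcup_{B\in\mathbb N}K_B$, we find that $m_0^+(\beta+i0)\in\C^-$ for almost every $\beta\in K$.

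\medskip
\noindent{\it Step 3.} Along a subsequence, fixed from now on, $\frac12(m_n^++m_n^-)$ converges to some $f\in\mathcal S$. Given $\zeta\in\C^-$, let $x^\zeta$ be the solution with $x^\zeta(t_0)=1$ and $\dot x^\zeta(t_0)=\zeta$, and set $m_n^\zeta=\dot x^\zeta(t_n)/x^\zeta(t_n)$. As above, $m_n^\zeta$ maps $\C^+\cup\R$ into $\C^-$. When $\Re z<0<\Im z$, both $x$ and $x^\zeta$ satisfy, in the sense of distributions on $(t_0,+\infty)$,
$$
\frac{d^2}{dt^2}|x|^2\geq2|\dot x|^2+2\omega^2|x|^2\geq4\omega\,\big|\Im(\dot x\bar x)(t_0)\big|>0 .
$$
So both tend to infinity in modulus. As their Wronskian is constant, $m_n^\zeta-m_n^-\to0$ in this quadrant. By Vitali's theorem, the functions $\frac12(m_n^++m_n^\zeta):\C^+\to\C^-$ converge to $f$ on all of $\C^+$.

The quantity $\delta(w,w')=|w-w'|/\sqrt{\Im w\Im w'}$, defined for $w,w'\in\C^-$, is invariant under $SL_2(\R)$. Given $\varepsilon>0$, let $A$ be the set of all $\beta\in K$ such that $\delta\big(\zeta,-\overline{m_0^+(\beta+i0)}\big)<\varepsilon$. For $\beta\in A$ the map $\mathcal M_n(\beta)$ is real, so $\delta\big(m_n^\zeta,-\overline{m_n^+}\big)<\varepsilon$ at $\beta+i0$ for every $n$. This implies
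$$
|\Re(m_n^++m_n^\zeta)|\leq\big|m_n^\zeta+\overline{m_n^+}\big|\leq\varepsilon\,|\Im(m_n^++m_n^\zeta)| ,
$$
and thus $|\arg(m_n^++m_n^\zeta)+\frac\pi2|\leq\varepsilon$ on $A$. By $(*)$, $|\arg f+\frac\pi2|\leq\varepsilon$ almost everywhere on $A$. By Step 2, countably many choices of $\zeta$ give sets $A$ covering almost all of $K$. Since $\varepsilon$ is arbitrary, $\theta_f=\frac12$ almost everywhere on $K$.
\end{proof}

\subsection{A periodic train of impulses meets both bounds}

The control constructed here is one point of an isospectral torus of \cite{EK}. We give a direct derivation, using the change of variables of \cite{BSS}.

\begin{proposition}\label{prop_impulses}
Let $E\subset(0,+\infty)$ be a band set defined by a polynomial $P$ of even degree $n$ with $P(0)>0$. There is a periodic control $v$, with $n$ impulses per period, such that $\Delta=P$. It stabilizes every gain interior to $E$, and
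$$
J(v)=2\omega^2\kappa(E),\qquad\sinh\big(\omega\tau(v)\big)\sinh\frac{\Lambda(E)}2\geq1 .
$$
\end{proposition}

Replacing $P$ with $2P^2-1$ does not change $E$, so this applies to every band set in $(0,+\infty)$.

\begin{proof}
We have $P(0)>1$ and $P(\lambda_j^+)=(-1)^j$. Define $T>0$ by $\cosh\omega T=P(0)$. The substitution $\xi=\omega^{-1}\tanh\omega t$, $x(t)=\cosh(\omega t)\phi(\xi)$ turns \eqref{dyn} into $-\phi''=\beta m\phi$, where $m$ is the image of the measure $\cosh^2(\omega t)\,dv(t)$. Apply \ref{F4} to $\lambda_1^+<\dots<\lambda_n^+$ with $l=\omega^{-1}\tanh(\omega T/2)$, and reflect the masses about $0$. We obtain an even control $v$ on $(-\frac T2,\frac T2)$, made of $n$ impulses, which we extend by periodicity. For $\beta=\lambda_j^+$, \eqref{dyn} has a nontrivial solution vanishing at $\pm\frac T2$, which is even if $j$ is odd and odd if $j$ is even.

Let $\Psi(\beta)$ be the transfer matrix from $-\frac T2$ to $\frac T2$. Its entries are polynomials of degree at most $n$, and $\Psi_{11}=\Psi_{22}=\Delta$ because $v$ is even. The solutions just described give $\Psi_{12}(\lambda_j^+)=0$ and $\Psi_{22}(\lambda_j^+)=(-1)^j$. Thus $\Delta$ and $P$ agree at $0,\lambda_1^+,\dots,\lambda_n^+$, and $\Delta=P$. Since $\Psi_{12}\Psi_{21}=P^2-1$, we get
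$$
\Psi_{12}=\frac{\sinh\omega T}{\omega}\prod_{j=1}^n\Big(1-\frac\beta{\lambda_j^+}\Big),\qquad
\Psi_{21}=\omega\sinh\omega T\prod_{j=1}^n\Big(1-\frac\beta{\lambda_j^-}\Big).
$$
At an interior point $\beta$ of $E$, either $|\Delta|<1$, or $\beta=\lambda_j^+=\lambda_{j+1}^-$ for some $j$ and then $\Psi=\pm\mathrm{id}$. In both cases all solutions are bounded. The value of $J(v)$ follows from Lemma \ref{lem_trace}, with $\Gamma=ng_E$ by \ref{F2}.

Let $\frac T2-d$ be the time of the last impulse in $(-\frac T2,\frac T2)$, so that $\tau(v)\geq2d$. For fixed data at $-\frac T2$, the value $x(\frac T2-d)$ has degree at most $n-1$ in $\beta$. Hence the coefficient of $\beta^n$ in each column of $\Psi$ is proportional to $(\omega^{-1}\sinh\omega d,\cosh\omega d)$. Therefore
$$
\omega^2\coth^2\omega d=\lim_{\beta\to\infty}\frac{\Psi_{21}}{\Psi_{11}}\,\frac{\Psi_{22}}{\Psi_{12}}=\omega^2\prod_{j=1}^n\frac{\lambda_j^+}{\lambda_j^-}=\omega^2e^{\Lambda(E)},
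$$
which is equivalent to $\sinh(2\omega d)\sinh\frac{\Lambda(E)}2=1$.
\end{proof}

\subsection{Construction of bounded controls}\label{sec_bounded}

The impulses of Proposition \ref{prop_impulses} cannot simply be replaced with pulses of a given height $M$. The error does not become small as the cost decreases, while the stability bands shrink and may touch one another at points of $K$. We need an exact construction. It uses layered media with equal travel times, an idea due to Goupillaud in seismology \cite{Goupillaud}. The point is that the resulting control is bounded independently of the contrasts between the layers.

Let $q>0$, $\ell>0$ and $h\in\{0,\sqrt q\}$. With $k^2=\beta-q$, define the entire functions
\begin{equation}\label{chi}
S(\beta)=\frac{\sin k\ell}{k},\qquad\chi(\beta)=\cos k\ell+hS(\beta)=\sum_{j\geq0}(q-\beta)^j\Big(\frac{\ell^{2j}}{(2j)!}+\frac{h\,\ell^{2j+1}}{(2j+1)!}\Big).
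\end{equation}
We have $\chi(0)>1$ and $\chi'(0)<0$. Set
$$
\varphi(\beta)=\frac{\chi(\beta)^2-\chi(0)^2}{2\chi(0)\chi'(0)},\qquad
M_*=\left\{\begin{array}{ll}
\omega^2/q&\textrm{if}\ \ h=\sqrt q,\\[1mm]
4\omega^2q^{-1}\coth^2(\ell\sqrt q)&\textrm{if}\ \ h=0 .
\end{array}\right.
$$
Then $\varphi(0)=0$, $\varphi'(0)=1$, and $\varphi>0$ wherever $|\chi|<1$.

\begin{proposition}\label{prop_bounded}
Assume that $0<|\chi|<1$ on $K$. There are periodic, piecewise continuous controls $0\leq v\leq M_*$ stabilizing $K$, with $J(v)$ arbitrarily close to $2\omega^2\kappa(\varphi(K))$.
\end{proposition}

\begin{proof}
By \ref{F2}, choose a band set $E\subset(0,1)$, as close as we wish to $\{\chi(\beta)^2\mid\beta\in K\}$ and containing this set in its interior. Let $\mathcal J$, of period $n$, be given by \ref{F3}.

\medskip
\noindent{\it Step 1: a square root of $\mathcal J$.} Since $0<\min E$, there is a positive sequence $(p_j)$, with $p_{j+1}/p_j$ of period $n$, such that $B_jp_j=A_jp_{j+1}+A_{j-1}p_{j-1}$. Define a positive sequence of period $2n$ by
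$$
\alpha_{2j}^2=A_j\frac{p_{j+1}}{p_j},\qquad\alpha_{2j+1}^2=A_j\frac{p_j}{p_{j+1}} .
$$
Then $\alpha_{2j}\alpha_{2j+1}=A_j$ and $\alpha_{2j}^2+\alpha_{2j-1}^2=B_j$. For a number $\nu\neq0$, consider the recurrence
\begin{equation}\label{eta}
\alpha_j\eta_{j+1}+\alpha_{j-1}\eta_{j-1}=\nu\eta_j .
\end{equation}
Applying it twice shows that $y_j=\eta_{2j}$ solves $\mathcal Jy=\nu^2y$. The odd terms of $\eta$ are recovered from $y$ through \eqref{eta}, so $\eta\mapsto y$ is an isomorphism between the two-dimensional spaces of solutions. If $\nu>0$ and $y$ is positive, so is $\eta$. Since $1>\max E$, \eqref{eta} has for $\nu=1$ a positive solution $(e_j)$ with $e_{j+2n}=\rho e_j$ for some $\rho>0$. We set
$$
c_j=\alpha_je_je_{j+1},\qquad\textrm{so that}\qquad c_{j-1}+c_j=e_j^2,\quad c_{j+2n}=\rho^2c_j .
$$

\medskip
\noindent{\it Step 2: the layered medium.} Set $L=2n\ell$, and $c(\xi)=c_j$ on the layer $(j\ell,(j+1)\ell)$. Consider the continuous functions $\psi$ on $\R$ such that
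\begin{equation}\label{layer}
\begin{split}
&\psi''=(q-\beta)\psi\quad\textrm{in each layer},\\
&c_j\big(\psi'(j\ell^+)-h\psi(j\ell)\big)=c_{j-1}\big(\psi'(j\ell^-)+h\psi(j\ell)\big)\quad\forall j\in\Z .
\end{split}
\end{equation}
The second line says that $c\psi'$ jumps by $he_j^2\psi$ at $j\ell$. Writing $\psi_j=\psi(j\ell)$, the first line gives
$$
S\,\big(\psi'(j\ell^+)-h\psi_j\big)=\psi_{j+1}-\chi\psi_j,\qquad S\,\big(\psi'(j\ell^-)+h\psi_j\big)=\chi\psi_j-\psi_{j-1}.
$$
Assume that $S(\beta)\chi(\beta)\neq0$. This holds near $0$, and also on $K$, because $S=0$ forces $|\chi|=1$. Then the second line of \eqref{layer} is equivalent to \eqref{eta} for $\eta_j=e_j\psi_j$ and $\nu=\chi(\beta)$. By Step 1, we conclude:
\begin{itemize}
\item[$(\dagger)$] On the solutions of \eqref{layer}, the map $\psi\mapsto\rho\,\psi(\cdot+L)$ is conjugate to the shift by $n$ on the solutions of $\mathcal Jy=\chi(\beta)^2y$.
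\end{itemize}

For $\beta=0$, \ref{F3} thus provides solutions $f_\pm$ of \eqref{layer} with
$$
\rho f_\pm(\xi+L)=e^{\pm\Gamma_0}f_\pm(\xi),\qquad\Gamma_0=ng_E(\chi(0)^2)>0 .
$$
They are positive at the points $j\ell$, and hence everywhere since $f_\pm''=qf_\pm$ in each layer. The function $cf_+f_+'$ increases in each layer and has nonnegative jumps. It is multiplied by $e^{2\Gamma_0}$ under the shift by $L$, so it tends to $0$ at $-\infty$. Therefore $f_+'>0$, one-sided limits included. In the same way, $f_-'<0$.

Set $r_\pm=f_\pm'/f_\pm$. By \eqref{layer}, $r_+\geq h$ at the left end of each layer, and $r_-\leq-h$ at its right end. Inside the layer, $r_\pm'=q-r_\pm^2$. If $h=\sqrt q$, it follows that $r_+\geq\sqrt q$ and $r_-\leq-\sqrt q$ everywhere. If $h=0$, then at distance $d$ from the left end of a layer we have
$$
r_+-r_-\geq\sqrt q\,\big(\tanh(d\sqrt q)+\tanh((\ell-d)\sqrt q)\big)\geq\sqrt q\,\tanh(\ell\sqrt q).
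$$
In both cases,
\begin{equation}\label{amp}
r_+-r_-\geq\frac{2\omega}{\sqrt{M_*}} .
\end{equation}

\medskip
\noindent{\it Step 3: back to \eqref{dyn}.} Set $f=\sqrt{f_+f_-}$. The Wronskian $cf^2(r_+-r_-)$ is a positive constant, which we normalize to $2\omega$. We make the Liouville transformation
$$
t=\frac1{2\omega}\ln\frac{f_+(\xi)}{f_-(\xi)},\qquad x(t)=\frac{\psi(\xi)}{f(\xi)},\qquad v(t)=\big(c(\xi)f(\xi)^2\big)^2=\Big(\frac{2\omega}{r_+-r_-}\Big)^2 .
$$
We have $d\xi/dt=cf^2$, and a shift of $\xi$ by $L$ shifts $t$ by $T=\Gamma_0/\omega$. The control $v$ is $T$-periodic and piecewise continuous, and $v\leq M_*$ by \eqref{amp}.

Let $\psi$ solve \eqref{layer}. Since $f'/f=\frac12(r_++r_-)$, the function $f$ also satisfies the second line of \eqref{layer}. Hence $\dot x=c(f\psi'-f'\psi)$ is continuous. In each layer,
$$
\ddot x=c^2f^2\,(f\psi''-f''\psi)=v\Big(q-\frac{f''}f-\beta\Big)x .
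$$
For $\beta=0$ and $\psi=f_+$ we have $x=e^{\omega t}$, which shows that $v(q-f''/f)=\omega^2$. Thus $\psi\mapsto x$ maps the solutions of \eqref{layer} onto those of \eqref{dyn}, for every $\beta$.

As $f(\xi+L)=f(\xi)/\rho$, the shift of $x$ by $T$ corresponds to the map in $(\dagger)$. For $\beta\in K$ its powers are bounded, by \ref{F3}. So $v$ stabilizes $K$. Near $\beta=0$, $(\dagger)$ gives
$$
\Gamma(\beta)=ng_E(\chi(\beta)^2)=ng_{\hat E}(\varphi(\beta)),\qquad\hat E=\frac{E-\chi(0)^2}{2\chi(0)\chi'(0)} .
$$
By Lemma \ref{lem_trace}, $J(v)=2\omega^2\kappa(\hat E)$. The set $\hat E$ contains $\varphi(K)$ and can be taken arbitrarily close to it, so \ref{F1} concludes the proof.
\end{proof}

\subsection{Conclusion: end of the proof of Theorems \ref{thm_cost} and \ref{thm_pause}}

\paragraph{Theorem \ref{thm_cost}(i) and Theorem \ref{thm_pause}.} Proposition \ref{prop_lower} with $\gamma=0$ gives $C_M(K)\geq2\omega^2\kappa(K)$ for every $M$. Proposition \ref{prop_pause} bounds $\tau^*(K)$ by the solution of \eqref{collar} when $\Lambda(K)>0$. Conversely, by \ref{F2}, take band sets $E_k\subset(0,+\infty)$ converging to $K$ and containing $K$ in their interior. Then $\kappa(E_k)\to\kappa(K)$ and $\Lambda(E_k)\to\Lambda(K)$. The controls of Proposition \ref{prop_impulses} form the required sequence $v_k$.

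\paragraph{Theorem \ref{thm_cost}(ii).} If $\capa K>0$, then $C_M(K)>0$ by the lower bound. Assume that $\capa K=0$. By \ref{F1}, $K$ has zero measure, and $\kappa(\varphi(K))=0$ whenever Proposition \ref{prop_bounded} applies. It remains to choose $q$, $h$, $\ell$ such that $M_*\leq M$ and $0<|\chi|<1$ on $K$.

Under \eqref{M1}, take $h=0$ and $4\omega^2/M<q<a$. Then $M_*\leq M$ for all large $\ell$. We only need to avoid the values $\ell=j\pi/(2\sqrt{\beta-q})$, with $j\geq1$ and $\beta\in K$. They form a set of measure zero.

Under \eqref{M2}, take $q=\omega^2/M<a$ and $h=\sqrt q$, so that $M_*=M$. With $\vartheta=\arctan(h/k)$ we have $\chi=\cos(k\ell-\vartheta)/\cos\vartheta$. Hence $|\chi|<1$ if $2\vartheta<k\ell<\pi$, that is, if
$$
D(\beta)<\frac{\ell}{\sqrt M}<\frac{\pi}{\sqrt{\beta M-\omega^2}} .
$$
Both bounds decrease with $\beta$. By \eqref{M2}, there is an open interval of values of $\ell$ for which this holds for all $\beta\in[a,b]$. In this interval we avoid the values $\ell=(\vartheta+\frac\pi2)/k$, $\beta\in K$, which again form a set of measure zero. Then $\chi\neq0$ on $K$.

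\paragraph{Theorem \ref{thm_cost}(iii).} By \ref{F1}, it suffices to prove the upper bound when $K\subset[a,b]$ is a finite union of intervals. Take $q=\omega^2/M$, $h=\sqrt q$ and $\ell=4\sqrt q/a$. By \eqref{chi}, as $q\to0$,
$$
\chi(\beta)=1+\frac{4q}{a}-\frac{8q\beta}{a^2}+\mathrm O(q^2),
$$
uniformly on the complex disk $|\beta|\leq2b$. For $M$ large we infer that $0<\chi<1$ on $[a,b]$, and that $|\ln\varphi'|\leq\varepsilon$ on $[0,b]$ with $\varepsilon=\mathrm O(1/M)$ independent of $K$. Hence, for $\beta,s\in[a,b]$,
$$
\frac1{\varphi(s)}\leq\frac{e^\varepsilon}s,\qquad\ln\Big|1-\frac{\varphi(\beta)}{\varphi(s)}\Big|\leq\ln\Big|1-\frac\beta s\Big|+2\varepsilon .
$$
Write \eqref{dual} for the set $\varphi(K)$ at the point $\varphi(s)$, and integrate against $d\mu_K(s)$. By \eqref{greenid}, we obtain
$$
\kappa(\varphi(K))\,\big(g_K(0)-2\varepsilon\big)\leq e^\varepsilon\,\kappa(K)\,g_K(0).
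$$
Since $g_K(0)\geq g_{[a,b]}(0)>0$, this gives $\kappa(\varphi(K))\leq(1+\mathrm O(1/M))\kappa(K)$, uniformly in $K$. We conclude with Proposition \ref{prop_bounded}.

All the controls that we have constructed are periodic, so both theorems are proved.

\section{Additional remarks}

\subsection{Bang-bang controls}

When $K$ has empty interior, the controls $v_k$ of Theorem \ref{thm_pause} can be chosen periodic and bang-bang, with an amplitude depending on $k$. Indeed, after an arbitrarily small translation of $E_k$, none of the finitely many points $\lambda_j^\pm$ belongs to $K$. Then $\max_K|\Delta|<1$. Replace each impulse with a square pulse of the same mass and of height $M$. As $M\to+\infty$, the cost is unchanged, the pause converges to that of the impulses, and $\Delta$ converges uniformly on $K$. Hence $K$ is still stabilized for $M$ large.

\subsection{Viscous friction}

Constant friction changes the optimal cost only by a factor.

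\begin{proposition}
Let $0<\gamma<\omega$, and replace \eqref{dyn} with
$$
\ddot x+2\gamma\dot x+\big(\beta v-(\omega^2-\gamma^2)\big)x=0 .
$$
Then $C_\infty(K)=2\omega(\omega-\gamma)\kappa(K)$, and Theorem \ref{thm_cost}(ii) holds unchanged.
\end{proposition}

\begin{proof}
The function $e^{\gamma t}x(t)$ solves \eqref{dyn}. Proposition \ref{prop_lower} gives the lower bound. Every control that stabilizes \eqref{dyn} also stabilizes the new equation, which gives the second statement.

For the upper bound, fix $0<\gamma'<\gamma$ and a band set $E\supset K$ in $(0,+\infty)$. Iterating $P\mapsto2P^2-1$, we may define $E$ by a polynomial $P$ of arbitrarily large even degree $n$. Define $\lambda>1$ by $\ln\lambda=ng_E(0)\gamma'/(\omega-\gamma')$. The polynomial $\lambda P$ defines a band set contained in $E$, so Proposition \ref{prop_impulses} provides a control with $\Delta=\lambda P$. As $n\to+\infty$,
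$$
\omega T=\Gamma(0)=\ln\lambda+ng_E(0)+\mathrm o(1),\qquad\Gamma'(0)\sim ng_E'(0).
$$
Therefore $\ln\lambda=\gamma'T+\mathrm o(1)$ and $J(v)\to2\omega(\omega-\gamma')\kappa(E)$. On $K$ we have $|\Delta|\leq\lambda$, so the Floquet multipliers of \eqref{dyn} have modulus at most $2\lambda$, which is less than $e^{\gamma T}$ for $n$ large. The equation with friction is then stable. Finally, let $\gamma'\to\gamma$ and $E\to K$.
\end{proof}

\subsection{What is not proved}

If $a\in K$ and $aM\leq\omega^2$, no control stabilizes $K$, because the solution of Lemma \ref{lem_product} for $\beta=a$ is convex and unbounded. In the intermediate range $\omega^2<aM\leq4\omega^2$, zero capacity is necessary for $C_M(K)=0$, but we do not know whether it is sufficient when \eqref{M2} fails. For a fixed finite $M$, we have not determined the exact value of $C_M(K)$ when it is positive, nor the longest pause.

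\section{Applications in quantum and classical physics}

\subsection{Schr\"odinger operators with periodic potential wells}

Let $V\geq0$ be a locally integrable periodic function of mean $\bar V>0$, for instance the periodic square well arising in \cite{LT1}. Let $\Sigma$ be the set of all coupling constants $\beta>0$ for which the energy $-\omega^2$ belongs to the spectrum of $-\frac{d^2}{dt^2}-\beta V$ on $L^2(\R)$. By Floquet theory, $\Sigma=\{\beta>0\mid|\Delta(\beta)|\leq1\}$. On $\Sigma$ the solutions grow at most linearly, and they are bounded except at countably many points.

Applying Proposition \ref{prop_lower} to the compact set $\Sigma\cap(0,b]$, we get
$$
\capa\big(\Sigma\cap(0,b]\big)\leq b\,\exp\Big(-\frac{2\omega^2}{b\bar V}\Big)\qquad\forall b>0 .
$$
If $V$ vanishes on an interval of length $\tau$, Theorem \ref{thm_pause}, applied to the compact subsets of $\{|\Delta|<1\}$, gives
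$$
\int_\Sigma\frac{d\beta}\beta\leq2\ln\coth\frac{\omega\tau}2 .
$$
This bounds all the bands together, whatever the shape and the depth of the wells.

\subsection{Optimal dynamical stabilization of a compass}

For the compass of \cite{LT1,LT2}, linearized and without friction, $\omega^2=3\ \mathrm s^{-2}$ comes from the Earth's field and $v$ is proportional to the current in the coils. The value $v=\omega^2$ corresponds to the static threshold $i_0\approx10$ mA. The gain $\beta$ describes the calibration of the coils, or the position of one of several identical, noninteracting needles between them.

The amplitude used in that experiment is $M=57.5\ \mathrm s^{-2}$, so \eqref{M1} holds as soon as $a\geq0.21$. In this range, Theorem \ref{thm_cost} says that a compact family of needles can be kept reversed with an arbitrarily small mean current exactly when its set of gains has zero capacity. For every $K$, the mean current is at least $2\kappa(K)\,i_0$.

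For a relative tolerance $\delta$, that is, for $K=[1-\delta,1+\delta]$, \eqref{collar} reads $\cosh(\omega\tau^*)=1/\delta$. Recurring pauses of $3.8$ s, the longest reported in \cite{LT1}, thus require $\delta<0.28\,\%$, whatever the waveform of the current. The real compass has a current-dependent friction, which our results do not cover, so this figure applies to the frictionless model only.

\end{document}
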